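# Limits of Successive Refinement of Privacy with Santha–Vazirani Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

In successive refinement of privacy, a user publishes one differentially private output, and authorized analysts remove its noise with a key. We ask whether this remains possible when the key is slightly defective. In our model, a user holds $T$ samples from a fixed alphabet, and privacy protects each single sample. Her only randomness is a key, of any length, from an unknown Santha–Vazirani source with bias $\gamma$.

Suppose the public output is $(\epsilon,\delta)$-private for every such source, and both $T$ and $\ln(1/\delta)$ exceed a sufficiently large multiple of $1/\gamma$. We prove that an analyst holding the *entire* key is then left with nearly as much uncertainty about uniform data as $\epsilon$-privacy forces on an analyst with no key.

We also determine the privacy cost of exact recovery. For pure privacy and fixed $\gamma$, the optimal level is $\log_2\frac{2}{1-\gamma}\cdot\ln T+O(1)$, whereas the level of the one-time pad is linear in $T$. For $\gamma\le 1/4$ and $\delta\le\gamma^4$, it is $\Theta(\min\{\ln(1+\gamma T),\,\gamma\ln(1/\delta)\})$.

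## 1 Introduction

Local differential privacy lets a user release randomized data without trusting the recipient. Girgis, Data, Chaudhuri, Fragouli and Diggavi [1] observed that the user's randomness can double as a key. Everyone sees the same output, and an analyst who is given part of the key can undo part of the noise. They also found the least key entropy that permits exact recovery of $T$ samples, which is $T$ times that for one sample.

These constructions need the key to follow a prescribed distribution. We ask how far they can be extended to keys whose distribution is known only approximately. We use the model of Santha and Vazirani (SV) [2], in which each key bit has bias at most $\gamma$ given the earlier bits. For small $\gamma$, such a key has almost one bit of entropy per position, and we put no limit on its length. We study two goals.

(i) *Multi-level privacy.* The public output has privacy level $\epsilon$, and a key holder should obtain a more accurate view than that level permits.

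(ii) *Private recoverability.* The key holder should recover the data exactly, and the public level $\epsilon$ should be as small as possible.

### 1.1 Motivation

Two known facts point in opposite directions. Encryption with negligible advantage is impossible with SV keys [3, 4], but accurate differentially private statistics are possible [5]. Successive refinement combines a decryption requirement with the weaker secrecy requirement of differential privacy, so neither fact settles it.

The attack on encryption forces only $\epsilon=\Omega(\gamma)$, which is harmless for a good generator. One might therefore expect a small bias to cost a small increase in $\epsilon$. We show that this is false for long records.

### 1.2 Contributions

Throughout, the alphabet size is fixed, neighboring databases differ in one sample, and the key is the mechanism's only randomness.

- For multi-level privacy, we prove a strong converse when $T\ge C/\gamma$ and $\delta\le e^{-C/\gamma}$. For uniform data, nearly all of the entropy that a key must supply according to [1] remains unresolved after the whole key is revealed. For binary samples and $\epsilon\le1$, the keys of $n\ge1/\epsilon^2$ users cannot improve the $1/(n\epsilon^2)$ order of the estimation risk.

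- For private recoverability with pure privacy and fixed $\gamma$, we find the optimal $\epsilon$ up to an additive constant. It is logarithmic in $T$ and is attained by masking the data with a stopped random walk.

- For $\gamma\le1/4$ and $\delta\le\gamma^4$, we find the optimal $\epsilon$ up to a constant factor, uniformly in $T$, $\gamma$ and $\delta$. This shows that both thresholds in the first result have the right order.

### 1.3 Related work

McInnes and Pinkas [3] and Dodis et al. [4] proved that SV keys do not suffice for encryption. Further results on privacy with imperfect sources appear in [6, 7]. Dodis, López-Alt, Mironov and Vadhan [5] showed that an SV-robust mechanism with $\epsilon\ll\gamma$ must usually give equal outputs on neighboring inputs under the same key. For recoverable mechanisms, these arguments give $\epsilon=\Omega(\gamma)$, with no growth in $T$.

The closest work is that of Gavinsky and Pudlák [9] on *strong* SV sources [8], in which each bit has small bias given all the other bits. They showed that strong SV sources admit deterministic min-entropy condensers, while ordinary SV sources do not. A pad $X\oplus\Phi(U)$ is purely private exactly when $\Phi(U)$ is a strong SV source. Their approach therefore yields $\epsilon=\Omega(\gamma\ln T)$ for such pads. Our bounds are tight for exact recovery, and they also cover arbitrary mechanisms, approximate privacy and partial recovery. We know of no earlier purely private recoverable scheme with $\epsilon=o(T)$ at fixed $\gamma$.

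Recent work on the randomness complexity of privacy [12, 13] and on multi-level release [14] assumes ideal randomness. Our upper bound $O(\gamma\ln(1/\delta))$ is a routine use of block-source extraction [8, 10, 11]. We include it to show that our lower bound is tight.

### 1.4 Paper organization

Section 2 gives the model, Section 3 states the results, and Section 4 evaluates two schemes numerically. Section 5 proves the converse for multi-level privacy. Section 6 treats private recoverability. Three lemmas are proved in the appendices.

## 2 Preliminaries and Problem Formulation

**Notation:** Shannon entropies are in nats, and $H_2$ is the binary entropy function. We write $z_+=\max\{z,0\}$ and $[k]=\{1,\dots,k\}$, where $k\ge2$. For $x,x'\in[k]^T$, we write $x\sim x'$ if they differ in exactly one coordinate. For $\gamma\in(0,1)$, put
$$a=\frac{1+\gamma}{2},\qquad b=\frac{1-\gamma}{2}.$$

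### 2.1 Privacy with imperfect keys

A key $U\in\{0,1\}^m$ is a *$\gamma$-SV source* if each bit, given any values of the earlier bits, equals $1$ with probability in $[b,a]$. The uniform key is one such source. A *mechanism* is a function $f:[k]^T\times\{0,1\}^m\to\mathcal Y$. The length $m$ and the finite set $\mathcal Y$ are arbitrary.

**Definition 1.** Let $\epsilon\ge0$ and $\delta\in[0,1]$. The mechanism $f$ is *$(\epsilon,\delta,\gamma)$-DP* if
$$\Pr[f(x,U)\in A]\le e^\epsilon\Pr[f(x',U)\in A]+\delta$$
for every $\gamma$-SV source $U$, all $x\sim x'$ and all $A\subseteq\mathcal Y$. It is *recoverable* if $f(\cdot,u)$ is injective for every $u$.

### 2.2 The benchmark with ideal keys

For $K\ge1$, let $h_k(K)$ be the least entropy of a distribution on $[k]$ whose probabilities are within a factor $K$ of one another. The proof of [1, Theorem 4] gives
$$h_k(K)=\min_{j\in[k]}\left\{\ln(jK+k-j)-\frac{jK\ln K}{jK+k-j}\right\}.$$
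This function is continuous, nonincreasing and at most $\ln k$. It also satisfies
$$h_k(K)\ge\frac{\ln(1+K)}{1+K}.\tag{1}$$
Indeed, the largest probability is at most $K/(1+K)$. If it is at least $1/2$, the entropy is at least $H_2(1/(1+K))$. Otherwise the entropy is at least $\ln2$.

By [1, Theorem 6], $Th_k(e^\epsilon)$ is the least entropy of a prescribed key that supports recoverability with pure $\epsilon$-privacy. It is also the least value of $H(X\mid Y)$ for uniform data $X$ and a purely $\epsilon$-private output $Y$. With ideal keys, revealing the key reduces this uncertainty to zero.

### 2.3 Problem Formulation

***Multi-level privacy:*** Let $X\in[k]^T$ and $U$ be independent and uniform, and let $Y=f(X,U)$. An analyst who knows $(Y,U)$ is left with
$$F=|\{x:f(x,U)=Y\}|$$
equally likely databases, so $H(X\mid Y,U)=\mathbb E\ln F$. We ask how small $F$ can be. Measuring utility under the uniform key only strengthens a converse, because a scheme that is useful for all SV keys must be useful for this one.

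***Private recoverability:*** Let $\epsilon_k^*(T,\gamma,\delta)$ be the infimum of those $\epsilon$ for which a recoverable $(\epsilon,\delta,\gamma)$-DP mechanism on $[k]^T$ exists.

## 3 Main Results

### 3.1 Multi-level Privacy

**Theorem 1.** For every $k\ge2$, $\epsilon\ge0$ and $\zeta\in(0,1)$, there is a constant $C$ with the following property. Let $\gamma\in(0,1)$, $T\ge C/\gamma$ and $0\le\delta\le e^{-C/\gamma}$. Then every $(\epsilon,\delta,\gamma)$-DP mechanism on $[k]^T$ satisfies, for independent uniform $X$ and $U$,
$$\Pr\left[\ln F\le T\big(h_k(e^\epsilon)-\zeta\big)\right]\le\zeta
\qquad\text{and}\qquad
H(X\mid Y,U)\ge T\big(h_k(e^\epsilon)-\zeta\big).$$

With ideal keys, the cascade of [1, Theorem 3] lets an analyst turn a public bit at level $\epsilon$ into a randomized response at any level $\epsilon_1>\epsilon$. For binary samples, that analyst has bit error $1/(1+e^{\epsilon_1})$. For $\epsilon_1\le1$, her estimation risk is $O(1/(n\epsilon_1^2))$, however small $\epsilon$ is. Neither guarantee extends to long sequences with SV keys.

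**Corollary 1.** Let $k=2$ and $\epsilon_1>\epsilon>0$. There is $C=C(\epsilon,\epsilon_1)$ such that the following statements hold whenever $T\ge C/\gamma$ and $\delta\le e^{-C/\gamma}$.

1. For every $(\epsilon,\delta,\gamma)$-DP mechanism and uniform $X,U$, every estimate of $X$ from $(Y,U)$ has average bit error greater than $1/(1+e^{\epsilon_1})$.
2. Let $\epsilon\le1$ and $n\ge1/\epsilon^2$. Suppose $n$ users hold independent samples $X_i^{(t)}\sim\mathrm{Bernoulli}(p^{(t)})$, $t\in[T]$. They apply $(\epsilon,\delta,\gamma)$-DP mechanisms with independent uniform keys. Every estimator that sees all outputs and all keys satisfies
$$\sup_{p\in[0,1]^T}\frac1T\sum_{t=1}^T\mathbb E\big(\hat p^{(t)}-p^{(t)}\big)^2\ge\frac1{8n\epsilon^2}.$$

### 3.2 Private Recoverability

Theorem 1 shows that, under pure privacy, exact recovery forces $\epsilon$ to grow with $T$. The next theorem gives the rate.

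**Theorem 2.** Fix $k\ge2$ and $\gamma\in(0,1)$. For all $T\ge1$,
$$\epsilon_k^*(T,\gamma,0)=\log_2\frac{2}{1-\gamma}\cdot\ln T+O(1),$$
where the $O(1)$ term is bounded in terms of $k$ and $\gamma$.

**Theorem 3.** Fix $k\ge2$. For all $T\ge1$, $0<\gamma\le1/4$ and $0\le\delta\le\gamma^4$,
$$\epsilon_k^*(T,\gamma,\delta)=\Theta\left(\min\left\{\ln(1+\gamma T),\ \gamma\ln\frac1\delta\right\}\right).$$
The constants depend only on $k$, and $\ln(1/0)=\infty$.

**Remark 1.** For each $\epsilon>0$ there is $c>0$ such that, for small $\gamma$, Theorem 3 permits $H(X\mid Y,U)=0$ if either $T\le c/\gamma$ or $\delta\ge e^{-c/\gamma}$. Hence both conditions of Theorem 1 are necessary, up to the value of $C$. We do not claim that $h_k(e^\epsilon)$ is the exact limiting uncertainty per sample for fixed $\gamma$.

**Remark 2.** The scheme attaining Theorem 2 is a pad. The theorem therefore also gives the cost of converting an SV source deterministically into a strong SV source on $T$ bits. The best achievable bound on the odds of one output bit, given all the others, is $\Theta_\gamma\big(T^{\log_2(2/(1-\gamma))}\big)$.

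## 4 Numerical Evaluation

For $k=2$, the one-time pad has privacy level exactly $T\ln(a/b)$. All key probabilities lie in $[b^T,a^T]$, and a single SV source can assign these extremes to the neighboring strings $10\cdots0$ and $00\cdots0$. The table compares this level with the random walk bound (9) at $\gamma=0.01$. The constants in our lower bounds are not optimized, so we do not tabulate them.

| $T$ | $2^{10}$ | $2^{20}$ | $2^{30}$ |
|---|---|---|---|
| One-time pad | $20.5$ | $2.1\times10^4$ | $2.1\times10^7$ |
| Stopped random walk | $\le9.2$ | $\le16.2$ | $\le23.2$ |

## 5 Multi-level Privacy (Proofs of Theorem 1 and Corollary 1)

We reveal the key one bit at a time and stop when an output $y$ first becomes moderately likely under a database $x$. If $y$ is then much less likely under a neighbor $x'$, the remaining bits can be steered to violate privacy. So the databases that ever make $y$ moderately likely must include many of their own neighbors, which forces them to be numerous. On average, a fraction of them that does not depend on $T$ is still consistent with $y$ after the last bit.

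Throughout, $f$ is $(\epsilon,\delta,\gamma)$-DP, and probabilities refer to the uniform key unless another source is named. Put
$$\lambda=e^\epsilon,\qquad r_\gamma=\frac{1}{\log_2(1/b)}<1,\qquad
\kappa=\min\left\{\lambda,\ 1+\frac{\lambda^{r_\gamma}-1}{2^{r_\gamma}-1}\right\}.$$
The second term in $\kappa$ is needed only for the sharp constant in Theorem 2.

### 5.1 Three lemmas

The first lemma raises the probability of one event while holding down that of another. Its one-event case is known (cf. [2, 9]).

**Lemma 1.** Let $A,B\subseteq\{0,1\}^j$ and $s>0$. Suppose $d=\Pr[A]-\kappa\Pr[B]$ lies in $(0,2^{-s}]$. Then some $\gamma$-SV source $\mu$ satisfies
$$\mu(A)-\lambda\mu(B)\ge(1+\gamma)^s d.$$

For a key prefix $v$, define
$$w_{x,y}(v)=\Pr[f(x,U)=y\mid U\text{ begins with }v],\qquad
w^*_{x,y}=\max_{0\le i\le m}w_{x,y}(U_{\le i}).$$
Along the key, $w_{x,y}$ is a nonnegative martingale that ends at $\mathbf 1[f(x,U)=y]$. It at most doubles at each step, and $\sum_yw_{x,y}(v)=1$.

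Call $v$ a *$\theta$-crossing* for $(x,y)$ if $w_{x,y}(v)\ge\theta$ and no proper prefix of $v$ has this property. If $w_{x,y}(\emptyset)\le\theta$, then every such crossing satisfies
$$\theta\le w_{x,y}(v)\le2\theta.\tag{2}$$

**Lemma 2.** Let $s>0$, $\Lambda=(1+\gamma)^s$ and $0<\theta\le2^{-s-1}$. Suppose $w_{x,y}(\emptyset)\le\theta$ for all $x,y$. Then for all $x\sim x'$,
$$\sum_y\mathbb E\left[\mathbf 1[w^*_{x,y}\ge\theta]\,(\theta-\kappa w^*_{x',y})_+\right]\le
\eta(\theta):=\frac{\lambda-1+2\sqrt{\delta(2\Lambda+\lambda)/\theta}}{\Lambda-1}.$$

The third lemma extends the entropy bound behind [1, Theorem 6] to allow violations of the privacy constraint.

**Lemma 3.** Let $K,N\ge1$, and let $g:[k]^T\to[0,\infty)$ be supported on at most $N$ points. Then
$$\|g\|_1\ln N\ge h_k(K)\Big(T\|g\|_1-\sum_{x\sim x'}\big(g(x)-Kg(x')\big)_+\Big),$$
where the sum runs over ordered pairs.

The lemmas are proved in Appendices A, B and C.

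### 5.2 A lower bound on the number of consistent databases

**Lemma 4.** Suppose $\Pr[F\le N]\ge\beta>0$. Let $K>\kappa$ and $s>0$, and let $J\ge1$ be an integer. Put $\vartheta=2^{-s-1}K^{-(J-1)}$. With $\eta$ as in Lemma 2,
$$\ln\frac{4N}{\beta\vartheta}\ge T\,h_k(K)\left[1-\frac{8k}{\beta}\left(\frac1J+\frac{\eta(\vartheta)}{1-\kappa/K}\right)\right].\tag{3}$$

*Proof.* Prepend $\lceil\log_2(1/\vartheta)\rceil$ bits to the key and copy them into the output. Given these bits, the rest of an SV key is again an SV key, so privacy is preserved. The law of $F$ is unchanged. We may therefore assume $w_{x,y}(\emptyset)\le\vartheta$ for all $x,y$.

For $0\le j<J$, put $\theta_j=2^{-s-1}K^{-j}$, and define the random objects
$$S_y^j=\{x:w^*_{x,y}\ge\theta_j\},\qquad S_y=S_y^{J-1},\qquad
g_y(x)=\sum_{j=0}^{J-1}\theta_j\mathbf 1[x\in S_y^j].$$
The support of $g_y$ is $S_y$. Doob's maximal inequality gives, for each $x$,
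$$\sum_y\Pr[x\in S_y]\le1/\vartheta.\tag{4}$$
Let $M=2N/(\beta\vartheta)$, and let $G_y$ be the event $|S_y|\le2M$.

*Step 1: small supports carry substantial mass.* Consider the martingale $Z_y(v)=\mathbb E[\,|S_y|\mid U\text{ begins with }v]$. Call $(y,u)$ *light* if $Z_y(v)\le M$ for every prefix $v$ of $u$. Any pair $(y,u)$ that contributes to the event $F\le N$ arises from at most $N$ databases. By Doob's inequality and (4),
$$\Pr[F\le N,\ (Y,U)\text{ not light}]\le\frac{N}{k^T}\sum_y\frac{\mathbb E|S_y|}{M}\le\frac{N}{M\vartheta}=\frac\beta2.$$
Hence $(Y,U)$ is light with probability at least $\beta/2$.

Fix $j$, and let $\mathcal C_{x,y}$ be the set of $\theta_j$-crossings $v$ for $(x,y)$ with $Z_y(v)\le M$. If $f(x,u)=y$ and $(y,u)$ is light, then $u$ extends a member of $\mathcal C_{x,y}$. By (2),
$$\frac{\beta k^T}{2}\le\sum_{x,y}\sum_{v\in\mathcal C_{x,y}}2^{-|v|}w_{x,y}(v)\le2\theta_j\sum_{x,y}\sum_{v\in\mathcal C_{x,y}}2^{-|v|}.$$
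Given a prefix in $\mathcal C_{x,y}$, we have $x\in S_y^j$, and Markov's inequality shows that $G_y$ has probability at least $1/2$. Thus $\sum_y\mathbb E[\theta_j|S_y^j|\mathbf 1_{G_y}]\ge\beta k^T/8$. Summing over $j$ gives
$$W:=\sum_y\mathbb E\big[\|g_y\|_1\mathbf 1_{G_y}\big]\ge J\beta k^T/8.\tag{5}$$

*Step 2: the functions $g_y$ have few violations.* Fix $x\sim x'$. Since $K\theta_{j+1}=\theta_j$,
$$\big(g_y(x)-Kg_y(x')\big)_+\le\vartheta\,\mathbf 1[x\in S_y]+\sum_{j=0}^{J-2}\theta_j\mathbf 1[x\in S_y^j,\ x'\notin S_y^{j+1}].$$
If $x'\notin S_y^{j+1}$, then $\theta_j-\kappa w^*_{x',y}\ge\theta_j(1-\kappa/K)$. Using (4), Lemma 2 and $\eta(\theta_j)\le\eta(\vartheta)$, we get
$$\sum_y\mathbb E\big(g_y(x)-Kg_y(x')\big)_+\le1+\frac{J\eta(\vartheta)}{1-\kappa/K}.\tag{6}$$

*Step 3: combining the bounds.* Apply Lemma 3 to $g_y$ on the event $G_y$, take expectations, and sum over $y$. There are fewer than $kT\cdot k^T$ ordered neighboring pairs, so (6) gives
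$$W\ln(2M)\ge h_k(K)\left[TW-kT\,k^T\left(1+\frac{J\eta(\vartheta)}{1-\kappa/K}\right)\right].$$
Dividing by $W$ and using (5) proves (3). ∎

### 5.3 Proof of Theorem 1

Write $h=h_k(\lambda)$. By continuity, choose $K>\lambda$ with $h_k(K)\ge h-\zeta/4$. Then choose $J$ and $\eta_0>0$ such that
$$\frac{8k\ln k}{\zeta}\left(\frac1J+\frac{\eta_0}{1-\lambda/K}\right)\le\frac\zeta4,$$
and put $\Lambda=1+\lambda/\eta_0$. These choices depend only on $k,\epsilon,\zeta$, as do the constants $C_1,C_2$ below.

Let $s=\ln\Lambda/\ln(1+\gamma)$. Since $\ln(1+\gamma)\ge\gamma/2$, we have $\ln(1/\vartheta)\le C_1/\gamma$. If $C$ is large enough, $\delta\le e^{-C/\gamma}$ implies $4\delta(2\Lambda+\lambda)/\vartheta\le1$. Then $\eta(\vartheta)\le\lambda/(\Lambda-1)=\eta_0$.

Suppose $\Pr[F\le N]\ge\zeta$. Since $\kappa\le\lambda$, Lemma 4 with $\beta=\zeta$ gives
$$\ln N\ge T(h-\zeta/2)-C_2/\gamma.$$
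The right side exceeds $T(h-\zeta)$ when $T\ge C/\gamma$ and $C>2C_2/\zeta$. This proves the first claim.

The first claim implies $\mathbb E\ln F\ge(1-\zeta)T(h-\zeta)$. Running the argument with $\zeta/(1+\ln k)$ in place of $\zeta$ proves the second. ∎

### 5.4 Proof of Corollary 1

Note that $h_2(e^\epsilon)=H_2(1/(1+e^\epsilon))$. If the average bit error were at most $1/(1+e^{\epsilon_1})$, Fano's inequality and concavity would give $H(X\mid Y,U)\le Th_2(e^{\epsilon_1})$. This contradicts Theorem 1 for $\zeta<h_2(e^\epsilon)-h_2(e^{\epsilon_1})$, which proves part 1.

For part 2, the function $\ln2-h_2(e^\epsilon)$ vanishes at $0$ and has derivative $\epsilon e^\epsilon/(1+e^\epsilon)^2\le\epsilon/4$. It is therefore at most $\epsilon^2/8$. Let $O_i=(Y_i,U_i)$. Theorem 1 with $\zeta=\epsilon^2/8$ gives $I(X_i;O_i)\le T\epsilon^2/4$ when $X_i$ is uniform.

Draw $V$ uniformly from $\{\pm1\}^T$, and set $p^{(t)}=(1+\alpha V_t)/2$ with $\alpha^2=1/(n\epsilon^2)$. Then each $X_i$ is marginally uniform.

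We use the tensorized strong data processing inequality [15]. It states that if the pairs $(V_t,X^{(t)})$ are independent pairs of uniform bits with correlation $\alpha$, and $V-X-O$ is a Markov chain, then $I(V;O)\le\alpha^2I(X;O)$. Since the $O_i$ are independent given $V$,
$$\sum_tI(V_t;O^n)\le I(V;O^n)\le\sum_iI(V;O_i)\le T/4.$$
Let $m_t=\mathbb E[V_t\mid O^n]$. Pinsker's inequality gives $\mathbb Em_t^2\le2I(V_t;O^n)$. The Bayes risk is therefore
$$\frac{\alpha^2}{4T}\sum_t(1-\mathbb Em_t^2)\ge\frac{\alpha^2}{8}.\qquad∎$$

## 6 Private Recoverability (Proofs of Theorem 2 and Theorem 3)

### 6.1 Lower bounds

Let $f$ be recoverable, so that $F=1$. Assume first that $\epsilon\ge\gamma$. Apply Lemma 4 with
$$N=\beta=1,\qquad K=2\kappa,\qquad J=32k,\qquad s=\frac{128k\epsilon}{\ln(1+\gamma)}.$$
Then $\Lambda=\lambda^{128k}$, so $\Lambda-1\ge128k(\lambda-1)$. Since $\epsilon/\gamma\ge\max\{1,\epsilon\}$, there is $C_3=C_3(k)\ge1$ such that
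$$\ln\frac{4(2\Lambda+\lambda)}{\vartheta}\le\frac{C_3\epsilon}{\gamma}.\tag{7}$$

*Case 1: $4\delta(2\Lambda+\lambda)/\vartheta>\gamma^2$.* This cannot occur when $\delta=0$. If $\delta\le\gamma^4$, then (7) gives $\sqrt\delta\ge\delta/\gamma^2>e^{-C_3\epsilon/\gamma}$. Hence $\epsilon\ge\gamma\ln(1/\delta)/(2C_3)$.

*Case 2: $4\delta(2\Lambda+\lambda)/\vartheta\le\gamma^2$.* Since $\gamma\le\lambda-1$, we have $\eta(\vartheta)\le1/(64k)$. The bracket in (3) is then at least $1/2$, so
$$\gamma T\,h_k(2\kappa)\le2C_3\epsilon.\tag{8}$$

For Theorem 3, use $\kappa\le\lambda$ and (1) to get $h_k(2\kappa)\ge\max\{1,\epsilon\}/(3\lambda)$. Then (8) gives
$$\gamma T\le6C_3\min\{1,\epsilon\}\,e^\epsilon\le12C_3(e^\epsilon-1).$$
By concavity of the logarithm, $\epsilon\ge\ln(1+\gamma T)/(12C_3)$.

For Theorem 2, use instead $\kappa\le\kappa':=\lambda^{r_\gamma}/(2^{r_\gamma}-1)$. Since $\kappa'\ge e^{r_\gamma\epsilon}$, inequality (1) gives $h_k(2\kappa)\ge r_\gamma\epsilon/(3\kappa')$. Now (8) yields
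$$e^{r_\gamma\epsilon}\ge\frac{r_\gamma(2^{r_\gamma}-1)\gamma}{6C_3}\,T.$$
This is the required bound, because $1/r_\gamma=\log_2\frac2{1-\gamma}$.

If $\epsilon<\gamma$, apply the argument above at privacy level $\gamma$. In Theorem 2, this costs an additive constant. In Theorem 3, it costs a factor of at most $4$, by the following standard argument [4, 8].

Fix $x\sim x'$, and put $g(u)=\mathbf 1_A(f(x,u))-\mathbf 1_A(f(x',u))$. The two outputs always differ, so $\mathbb Eg^2$ averages to $1/2$ over a uniformly random $A\subseteq\mathcal Y$. Fix $A$ with $\mathbb Eg^2\ge1/2$. Complementing $A$ if necessary, assume $\mathbb Eg\ge0$.

The law $\mu$ proportional to $1+\gamma g$ is $\gamma$-SV, because any two of its probabilities have ratio at most $a/b$. Hence
$$e^\epsilon-1+\delta\ge\mathbb E_\mu g=\frac{\mathbb Eg+\gamma\,\mathbb Eg^2}{1+\gamma\,\mathbb Eg}\ge\frac\gamma2.$$
For $\gamma\le1/4$ and $\delta\le\gamma^4$, this gives $\epsilon\ge\ln(1+\gamma/3)\ge\gamma/4$.

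### 6.2 Upper bounds using a stopped random walk

Our schemes have the form $f(x,u)=x+\Phi(u)$ in a finite abelian group $\Gamma$, so they are recoverable.

Let $\sigma:\{0,1\}^L\to\Gamma$ have law $\pi$ on uniform input. Suppose every element of $\Gamma$ is a sum of at most $T$ values of $\sigma$. The walk starts at $0$. In each round it reads one key bit and stops if that bit is $0$. Otherwise it reads $L$ more bits and adds their image under $\sigma$. It also stops after $R$ steps, where $R\ge T$ is chosen so that $a^R\le\frac12b^{(L+1)T}$.

**Lemma 5.** Under every $\gamma$-SV key, the law $\nu$ of the endpoint satisfies $\nu\ge\chi\,(\pi*\nu)$ pointwise, where $\chi=\frac12b^2(1-\gamma)^L$ and $*$ denotes convolution.

*Proof.* Let $\nu_i(z)$ be the probability that the walk makes at least $i$ steps and is at $z$ after step $i$. Put $\bar\nu=\sum_{i=0}^R\nu_i$. From any state, the walk stops with probability at least $b$, so $b\bar\nu\le\nu\le\bar\nu$.

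Each $L$-bit string has conditional probability at least $(1-\gamma)^L2^{-L}$. Hence $\nu_{i+1}\ge b(1-\gamma)^L\,\pi*\nu_i$ for $i<R$. Also $\bar\nu\ge b^{(L+1)T}$ and $\nu_R\le a^R$, so $\nu_R\le\bar\nu/2$. Therefore
$$\nu\ge b\bar\nu\ge b^2(1-\gamma)^L\,\pi*(\bar\nu-\nu_R)\ge\chi\,\pi*\bar\nu\ge\chi\,\pi*\nu.\qquad∎$$

**The scheme for Theorem 2.** Take $\Gamma=\mathbb Z_k^T$ and $L=\lceil\log_2((k-1)T)\rceil$. Let $\sigma$ map onto the vectors with exactly one nonzero entry, and let $\Phi$ be the endpoint of the walk. Each such vector $e$ has $\pi(e)\ge2^{-L}$, so Lemma 5 gives $\nu(z+e)\ge\frac12b^{L+2}\nu(z)$. Thus
$$\epsilon_k^*(T,\gamma,0)\le\ln2+\big(\lceil\log_2((k-1)T)\rceil+2\big)\ln\frac{2}{1-\gamma}.\tag{9}$$
This completes the proof of Theorem 2. ∎

**The scheme attaining $O(\ln(1+\gamma T))$.** Let $\gamma\le1/4$, and first take $k=2$. If $\gamma T<1$, the one-time pad suffices. Otherwise we let each step change up to about $1/\gamma$ coordinates. Put
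$$\omega=\lceil1/\gamma\rceil\le T,\qquad \tau=\frac{\omega}{2T},\qquad
\pi_0(z)=\frac{\tau^{|z|}\,\mathbf 1[|z|\le\omega]}{Z},$$
where $|z|$ is the Hamming weight. The normalizer satisfies $Z\le(1+\tau)^T\le2^\omega$. We claim that, for every $z$ and every unit vector $e$,
$$\tau\,\pi_0(z)\le(\pi_0+\pi_0*\pi_0)(z+e).\tag{10}$$
This is immediate unless $|z|=\omega$ and $|z+e|=\omega+1$. In that case, $z+e$ is an ordered sum of two nonzero vectors with disjoint supports in $2^{\omega+1}-2\ge2^\omega$ ways. So the convolution is at least $2^\omega\tau^{\omega+1}/Z^2\ge\tau\pi_0(z)$.

Let $L=\lceil\omega\log_2(2/\tau)\rceil$. Every nonzero value of $2^L\pi_0$ is at least $1$. Round these values up or down to integers with sum $2^L$. This defines a map $\sigma$ whose law satisfies $\pi_0/2\le\pi\le2\pi_0$. By (10),
$$\pi(z)\le\frac8\tau(\pi+\pi*\pi)(z+e).$$
Convolving with $\nu$ and applying Lemma 5 gives
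$$(\pi*\nu)(z)\le\frac{16}{\tau\chi}\,(\pi*\nu)(z+e).$$

Let $\Phi$ be the endpoint of the walk plus one further step, computed from the next $L$ unread bits. Its law lies between $(1-\gamma)^L\,\pi*\nu$ and $(1+\gamma)^L\,\pi*\nu$. The scheme is therefore purely private with
$$\epsilon\le L\ln\frac ab+\ln\frac{16}{\tau\chi}=O\big(\gamma L+\ln(2/\tau)\big)=O(\ln(1+\gamma T)).$$
The last step uses $\gamma\omega\le2$, $2/\tau\le4\gamma T$ and $\gamma T\ge1$.

For general $k$, encode each sample in $\lceil\log_2k\rceil$ bits and use the binary scheme. Neighboring databases then differ in at most that many bits, so the bound changes by a factor depending only on $k$.

### 6.3 Upper bound using block-source extraction

It remains to attain $O(\gamma\ln(1/\delta))$ for $\gamma\le1/4$ and $0<\delta\le\gamma^4$. We use the following case of the existence theorem for seeded extractors [10, Theorem 6.14]. For every sufficiently large $\ell$, there is a map
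$$E_\ell:\{0,1\}^{8\ell}\times\{0,1\}^\ell\to\{0,1\}^{2\ell}$$
whose output is within $2^{-\ell/3}$ of uniform in total variation, provided that its first argument has min-entropy at least $4\ell$ bits and its second is independent and uniform.

Put $\ell_i=2^i\ell$, and choose $j$ so that $\ell_j\ge T\lceil\log_2k\rceil$. Parse the key, in order, as $(B_{j-1},\dots,B_0,Q_0)$, where $B_i$ has $8\ell_i$ bits and $Q_0$ has $\ell$ bits. Set $Q_{i+1}=E_{\ell_i}(B_i,Q_i)$, and use a prefix of $Q_j$ as a one-time pad on the binary encoding of $x$.

Since $a<2^{-1/2}$, each $B_i$ has min-entropy at least $4\ell_i$ bits given the preceding blocks. Consider the ideal experiment in which $Q_0$ is replaced by an independent uniform string. By induction, $Q_i$ is then within $\sum_{i'<i}2^{-\ell_{i'}/3}$ of being uniform and independent of $(B_{j-1},\dots,B_i)$. So, for every input, the ideal output is within $\xi=2\cdot2^{-\ell/3}$ of uniform.

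The true key law lies pointwise between $(1-\gamma)^\ell$ and $(1+\gamma)^\ell$ times the ideal law. Hence
$$\Pr[f(x,U)\in A]\le(a/b)^\ell\Pr[f(x',U)\in A]+2\xi(1+\gamma)^\ell.$$
The last term is at most $4(1.25\cdot2^{-1/3})^\ell\le4(0.993)^\ell$. It is at most $\delta$ for some $\ell=O(\ln(1/\delta))$, which gives $\epsilon=\ell\ln(a/b)=O(\gamma\ln(1/\delta))$. This completes the proof of Theorem 3. ∎

## Appendix A: Proof of Lemma 1

Let $q=1/\log_2(1/a)>1$. Choose $r\in\{r_\gamma,1\}$ such that $\kappa=1+(\lambda^r-1)/(2^r-1)$. On $(-\infty,1]$, define
$$\varphi(z)=\frac{1-(1-z)^r}{2^r-1},\qquad
\psi(z)=\begin{cases}z^q,&0\le z\le1,\\ \varphi(z),&z\le0.\end{cases}$$
We claim that, for $z_1\le z_0\le1$ and $z=az_0+bz_1$,
$$2\psi(z)\ge\psi(z_0)+\psi(z_1).\tag{11}$$

*Case $z_1\ge0$.* By homogeneity, it suffices to show $a+bt\ge((1+t^q)/2)^{1/q}$ for $t\in[0,1]$. The right side is convex, and equality holds at both endpoints.

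*Case $z\le0$.* We first check that $\varphi$ itself satisfies (11). This is clear for $r=1$. For $r=r_\gamma$, it reduces by homogeneity in $(1-z_0,1-z_1)$ to $at+b\le((1+t^r)/2)^{1/r}$ on $[0,1]$. Here the right side is concave, and equality again holds at both endpoints.

Next, $\varphi\ge\psi$, because $\varphi(t)\ge rt/(2^r-1)\ge t\ge t^q$ on $[0,1]$. Since $\psi(z)=\varphi(z)$, inequality (11) follows.

*Case $z_1<0<z$.* Write $t=-z_1$. The concave function $a\ln(1/a)$ agrees with $(1-a)\ln2$ at $a=1/2$ and at $a=1$. It is therefore at least $b\ln 2$, which means $qb/a\le1$. Using $2a^q=1$, we get
$$2\psi(z)=\Big(z_0-\frac ba t\Big)^q\ge z_0^q-t.$$
Also $2\psi(z)\ge0\ge z_0^q-1$. Hence $2\psi(z)\ge\psi(z_0)-\min\{1,t\}$. The function $t\mapsto-\psi(-t)$ is concave and increasing, and equals $t$ at $0$ and $1$. So it is at least $\min\{1,t\}$, which proves (11).

It follows by induction on $j$ that every $g:\{0,1\}^j\to(-\infty,1]$ admits a $\gamma$-SV source $\mu$ with
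$$\psi(\mathbb E_\mu g)\ge\mathbb E\,\psi(g).$$
For the inductive step, take such a source on each half of the cube. Give probability $a$ to the half with the larger resulting mean, and apply (11).

Now take $g=\mathbf 1_A-\lambda\mathbf 1_B$. We have $\psi(1)=1$, $\psi(0)=0$ and $\psi(1-\lambda)=1-\kappa$. Also $\psi(-\lambda)\ge-\kappa$, since $(1+\lambda)^r-\lambda^r\le2^r-1$. Thus $\psi(g)\ge\mathbf 1_A-\kappa\mathbf 1_B$, and so $\psi(\mathbb E_\mu g)\ge d>0$. Finally,
$$\mathbb E_\mu g\ge d^{1/q}=d\cdot d^{-\log_2(1+\gamma)}\ge(1+\gamma)^sd.\qquad∎$$

## Appendix B: Proof of Lemma 2

Fix $x\sim x'$. Let $\mathcal C$ be the set of pairs $(y,v)$ such that $v$ is a $\theta$-crossing for $(x,y)$. Put
$$d(y,v)=\big(w_{x,y}(v)-\kappa w_{x',y}(v)\big)_+,\qquad D=\sum_{(y,v)\in\mathcal C}2^{-|v|}d(y,v).$$
The left side of the lemma is at most $D$. By (2), $d(y,v)\le2\theta\le2^{-s}$.

*Counting crossings.* For a fixed $y$, no crossing is a prefix of another. Hence, for any prefix $v'$,
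$$\sum_{(y,v)\in\mathcal C:\ v\text{ extends }v'}2^{-|v|}\le\frac{2^{-|v'|}}{\theta}\sum_yw_{x,y}(v')=\frac{2^{-|v'|}}{\theta},$$
where $v=v'$ is allowed. Let $c(y,v)$ count the other pairs $(y',v')\in\mathcal C$ such that $v$ extends $v'$. Applying the last bound to the empty prefix, and then to each crossing, gives
$$\sum_{\mathcal C}2^{-|v|}\le\frac1\theta,\qquad\sum_{\mathcal C}2^{-|v|}c(y,v)\le\frac1{\theta^2}.\tag{12}$$

*Steering toward one output.* Put $\phi_y(u)=\mathbf 1[f(x,u)=y]-\lambda\mathbf 1[f(x',u)=y]$. For each $(y,v)\in\mathcal C$, there is an SV continuation $\mu_{y,v}$ of $v$ with
$$\mathbb E_{\mu_{y,v}}\phi_y-\mathbb E[\phi_y\mid v]\ge(\Lambda-1)\,d(y,v).\tag{13}$$
If $d(y,v)=0$, use fair bits. Otherwise, use Lemma 1 together with $\mathbb E[\phi_y\mid v]\le d(y,v)$, which holds because $\kappa\le\lambda$.

This continuation lowers the mean of any other $\phi_{y'}$ by at most
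$$w_{x,y'}(v)+\lambda\,\mu_{y,v}\{u:f(x',u)=y'\}.\tag{14}$$
These amounts sum over $y'$ to at most $1+\lambda$.

*Steering toward many outputs.* Order $\mathcal Y$ arbitrarily. Form $A\subseteq\mathcal Y$ by including each output independently with probability $\rho\in(0,1]$. The source $\mu_A$ emits fair bits until its prefix $v$ first satisfies $(y,v)\in\mathcal C$ for some $y\in A$. It then follows $\mu_{y,v}$ for the least such $y$.

Call the pairs $(y,v)$ that can be selected in this way *active*. For each $A$, the source $\mu_A$ is $\gamma$-SV, so privacy gives
$$\delta\ge\sum_{y\in A}\mathbb E_{\mu_A}\phi_y
=\sum_{y\in A}\mathbb E\phi_y+\sum_{(y,v)\text{ active}}2^{-|v|}\sum_{y'\in A}\big(\mathbb E_{\mu_{y,v}}\phi_{y'}-\mathbb E[\phi_{y'}\mid v]\big).$$

Now average over $A$. The first sum on the right has mean $\rho(1-\lambda)$. The pairs counted by $c(y,v)$ have outputs other than $y$, so $(y,v)$ is active with probability at least $\rho(1-\rho\,c(y,v))$. For $y'\ne y$, the probability that $(y,v)$ is active and $y'\in A$ is at most $\rho^2$. By (13) and (14),
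$$\delta\ge\rho(1-\lambda)+\sum_{\mathcal C}2^{-|v|}\Big[\rho\big(1-\rho\,c(y,v)\big)(\Lambda-1)\,d(y,v)-\rho^2(1+\lambda)\Big].$$
Using (12) and $d(y,v)\le2\theta$, we obtain
$$(\Lambda-1)D\le\lambda-1+\frac\delta\rho+\frac{\rho(2\Lambda+\lambda)}{\theta}.$$
If $\delta>0$, take $\rho=\sqrt{\delta\theta/(2\Lambda+\lambda)}$. If $\delta=0$, let $\rho\to0$. In both cases $D\le\eta(\theta)$. ∎

## Appendix C: Proof of Lemma 3

Let $\pi$ be a distribution on $[k]$, and put $\pi'_i=\min\{\pi_i,K\min_j\pi_j\}$. The vector $\pi'$ is either zero or a multiple of a distribution whose probabilities are within a factor $K$ of one another. Since $\pi-\pi'\ge0$, concavity of entropy gives
$$H(\pi)\ge\|\pi'\|_1\,h_k(K)\ge h_k(K)\Big(1-\sum_{i\ne j}(\pi_i-K\pi_j)_+\Big).\tag{15}$$

The lemma is trivial for $g=0$. Otherwise, normalize so that $\|g\|_1=1$, and let $X$ have law $g$. By the chain rule,
$$\ln N\ge H(X)\ge\sum_{t=1}^TH\big(X^{(t)}\,\big|\,(X^{(t')})_{t'\ne t}\big).$$
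Apply (15) to each conditional distribution, and average over the conditioning values. Each ordered neighboring pair $(x,x')$ contributes $(g(x)-Kg(x'))_+$ exactly once, which proves the lemma. ∎
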